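# The Value of Feedback in Mutual Information Stopping with Missed Detections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear Gaussian target with an $m$-dimensional state is detected independently at each epoch with probability $p\in(0,1)$. Stopping earns the mutual information between the current state and the measurements received so far. This paper determines how much an optimal stopping policy can gain over the best fixed stopping time. The worst-case ratio of expected rewards, over all models and horizons, is exactly $m/p$. No stability, observability or signal to noise assumption is needed. The proof rests on a sharp inequality for the information that survives random misses. For horizon $N$ and fixed $p$, the worst-case ratio has order $\min\{m,\log 2N\}$. It is asymptotic to $\log N$ when $p\ge 1/2$, $N\to\infty$ and $m/\log N\to\infty$. An additive bound is also given for multi-target costs built from differences of mutual informations.

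## I. Introduction

A sensor looks at a Gauss–Markov target once per epoch, and some looks are missed at random. A decision maker sees which looks were missed and chooses when to stop. The reward is the *stochastic observability* of the target, that is, the mutual information between its current state and the measurements received.

Krishnamurthy, Bitmead, Gevers and Miehling [1] formulated a multi-target version of this problem for radar management and studied monotone policies for it. They also ran an experiment with *periodic* policies, which stop at a preassigned time. For each initial condition, the best periodic policy had almost the same cost as their optimized feedback policy. This suggests a question that appears not to have been studied: *how much can be gained by reacting to missed detections?* We determine the worst case in terms of the state dimension and the horizon.

*Why does submodularity not settle the question?* Information about a whole trajectory is submodular in the set of measurements, since the measurements are independent given the trajectory [2]. Submodular rewards retain a fraction $p$ of their value under random misses, and they have constant adaptivity gaps in related selection problems [3]. Information about the *current* state is different. One measurement can be useless without another, and process noise erases what has been learned. Failures of submodularity for Kalman filter costs are documented in [4]. The rewards at different epochs are also dependent, and for general dependent rewards the prophet inequality loses a factor equal to the horizon [5].

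**Organization and Main Results:**

(i) Section II gives the model. Section III states the main result, Theorem 1: for a single target, feedback gains at most the factor $m/p$, and this constant is exact. It follows from Theorem 2, a lower bound on expected information that is sharp for every dimension, detection probability and signal to noise ratio (SNR).

(ii) Theorem 3 shows that stochastic observability has exponential tails, with constants independent of the model. Hence the gain is at most logarithmic in the horizon. The leading constant is determined for $p\ge1/2$.

(iii) Section IV bounds the additive loss of a periodic policy under the multi-target costs of [1].

(iv) Section V describes the worst-case targets, all of which are time-invariant. The Appendix contains the proofs.

*Related work:* Much of the literature on intermittent observations concerns boundedness of the mean error covariance [6], [7]. Deterministic bounds on this mean come from Nahi's linear estimator [8], the modified Riccati equation [6], and recent continuous-time surrogates [9]. Threshold stopping policies for lossy channels are studied in [10]. These works do not give worst-case comparisons of adaptive and fixed stopping times. We use the idea of Nahi's estimator in Lemma 2. Applied directly, it incurs a loss in each of the $m$ state directions. The exact constant comes from a maximum principle showing that only $m-1$ directions can contribute.

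## II. Target Dynamics and Stochastic Observability

For $k=1,2,\ldots$, let
$$
s_{k+1}=Fs_k+w_k,\qquad z_k=Hs_k+v_k,\qquad s_k\in\mathbb R^m. \tag{1}
$$
The initial state and the noise vectors are independent and Gaussian, with $\operatorname{Cov}(w_k)=Q\succeq0$ and $\operatorname{Cov}(v_k)=R\succ0$. Means play no role and are set to zero. The observation dimension is arbitrary. We assume $\bar P_k=\operatorname{Cov}(s_k)\succ0$ for all $k$. All upper bounds on the gain, and inequality (5) below, also hold with the same proofs when the matrices vary with time.

The measurement $z_k$ is received if $\gamma_k=1$. The $\gamma_k$ are independent Bernoulli variables with mean $p\in(0,1)$, independent of (1). Put $q=1-p$ and $S_k=\{j\le k:\gamma_j=1\}$.

*Notation:* $\mathcal I$ denotes twice the mutual information in nats, and $|\cdot|$ denotes the determinant of a matrix or the size of a set. Expressions such as $\mathcal I(X;z_S)$ are evaluated for a fixed index set $S$. Expectations of these expressions average over $S$.

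With $P_k=\operatorname{Cov}(s_k\mid z_{S_k})$ the filtered covariance, the stochastic observability is
$$
I_k=\mathcal I(s_k;z_{S_k})=\log|\bar P_k|-\log|P_k|. \tag{2}
$$
Its value when nothing is missed is $I_k^\circ=\mathcal I(s_k;z_{1:k})$. Thus $0\le I_k\le I_k^\circ$.

## III. Sequential Detection Problem

### A. Formulation of the Value of Feedback

For a horizon $N$, the best periodic policy and the best feedback policy earn, respectively,
$$
M_N=\max_{n\le N}\mathbb E I_n,\qquad V_N=\sup_{\tau\le N}\mathbb E I_\tau .
$$
Here $\tau\ge1$ ranges over stopping times of the received data. Define
$$
\Gamma(m,N)=\sup\,V_N/M_N, \tag{3}
$$
where the supremum is over time-invariant models of dimension $m$ with $M_N>0$. The probability $p$ is held fixed.

If each epoch costs $c\ge0$, the corresponding net rewards are
$$
U_0(c)=\max_{n\le N}(\mathbb E I_n-cn),\qquad U(c)=\sup_{\tau\le N}\mathbb E\{I_\tau-c\tau\}.
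$$
Up to sign and an additive constant, $U(c)$ is the optimal cost in the single-target problem of [1], truncated at $N$.

### B. Main Result: Exact Dependence on the Dimension

> **Theorem 1.**
> 1. For every model (1) and every $k$,
> $$
> I_k\le I_k^\circ\le \frac mp\,M_k. \tag{4}
> $$
> Consequently $\Gamma(m,N)\le m/p$ and $U(c)\le \frac mp\,U_0(pc/m)$.
> 2. For every $m$ and $p$, $\ \lim_{N\to\infty}\Gamma(m,N)=m/p$. The limit is approached by stable, stationary targets with scalar observations.

Since (4) holds for every detection pattern, it also bounds a decision maker who knows the misses in advance. The proof uses the following inequality.

> **Theorem 2.** Suppose $\lambda_{\max}(R^{-1}H\bar P_nH^\top)\le\sigma$ for all $n\le k$. Then
> $$
> \mathbb E I_k\ \ge\ pI_k^\circ-(m-1)\,g(\sigma),\qquad g(\sigma)=\log(1+q\sigma)-q\log(1+\sigma). \tag{5}
> $$
> For every $m$, $p$ and $\sigma>0$, the term $(m-1)g(\sigma)$ is the smallest constant for which this holds for all such models and all $k$.

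*Discussion:* A submodular reward would satisfy (5) without the last term. Theorem 2 gives the exact worst-case correction, which does not grow with time. At low SNR, $g(\sigma)\sim pq\sigma^2/2$. At high SNR, $g(\sigma)=p\log\sigma+\log q+o(1)$.

Theorem 1 needs the reward to include the current look, as the mutual information defined in [1] does. If the one-step prediction covariance replaces $P_k$ in (2), the ratio is unbounded for every $m\ge2$; see Section V-A.

### C. Dependence on the Horizon

Let $t_N\ge1$ solve $t-\log t=1+\log N$, so that $t_N=\log N+\log\log N+O(1)$. For $\rho\in(0,1)$, put
$$
\kappa(\rho)=\frac{1}{\rho\log\left(1+\frac1{2\rho}\right)}.
$$

> **Theorem 3.**
> 1. For every model and every $p$, $\ \mathbb E\max_{k\le N}I_k\le\kappa(p)\log(2N)\,M_N$. If $p\ge1/2$, then
> $$
> \mathbb E e^{\lambda I_k}\le\frac1{1-\lambda M_k}\quad(0\le\lambda<1/M_k),\qquad \mathbb E\max_{k\le N}I_k\le t_NM_N. \tag{6}
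> $$
> 2. The quotient $\Gamma(m,N)/\min\{m,\log2N\}$ lies between two positive constants that depend only on $p$.
> 3. If $p\ge1/2$ is fixed, $N\to\infty$ and $m/\log N\to\infty$, then $\Gamma(m,N)/\log N\to1$.

*Discussion:* The proof of the first claim uses only the chain rule and data processing. That claim therefore holds for any hidden Markov model with finite mutual informations.

The radar in [1] typically dwells for at most 50 epochs, and its examples have $p\ge 1/2$. In that range, (6) limits the single-target gain to $t_{50}<6.9$ in every dimension.

The third claim cannot extend to all $p$. At $p=0.1$, the lower limit of $\Gamma/\log N$ exceeds $1.39$; see the remark in Appendix D.

## IV. Periodic Policies for Several Targets

Consider $L$ targets of the form (1), with miss probabilities $q^l\in(0,1)$. Misses are independent over time but may be dependent across targets. With $a$ the highest priority target, the stopping cost of [1] is
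$$
\bar C_k=-\alpha^a\log|\bar P_k^a|+\beta^a\log|P_k^a|+\mathbf F\big(\{\alpha^l\log|\bar P_k^l|-\beta^l\log|P_k^l|\}_{l\ne a}\big).
$$
The weights are nonnegative, and $\mathbf F$ is the maximum, the minimum or the sum. A policy costs $J(\tau)=\mathbb E\{(\tau-1)c+\bar C_\tau\}$.

This cost can have either sign, so we compare policies additively. Let $\bar C_k^\circ$ be the stopping cost when nothing is missed. Let
$$
D^l=\max_{k\le N}\mathbb E\{I_k^{l,\circ}-I_k^l\}
$$
be the largest mean loss of information about target $l$.

> **Theorem 4.** Let $n^\circ$ minimize $(n-1)c+\bar C_n^\circ$ over $n\le N$. For every stopping time $\tau\le N$,
> $$
> J(n^\circ)-J(\tau)\le\beta^aD^a+2\log(2N)\sum_{l\ne a}\kappa(q^l)\,\beta^lD^l .
> $$

The time $n^\circ$ comes from deterministic Riccati recursions, and each $D^l$ involves only expectations at fixed times. The bound can thus be evaluated without dynamic programming. If the other targets receive no measurements, as in Case 4 of [1], it reduces to $\beta^aD^a$. We do not claim that the constants in Theorem 4 are sharp.

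## V. Examples: The Worst-Case Targets

### A. Example 1: A Bank of Leaky Integrators

The sensor in this example measures a rapidly changing quantity, and the rest of the state accumulates that quantity. Each miss leaves an error in the accumulated values that later looks cannot correct.

Let $y_k$, $k\in\mathbb Z$, be independent $\mathcal N(0,\sigma)$ variables, and let $z_k=y_k+v_k$ with $R=1$. For $\epsilon>0$, define
$$
\phi_j=(e^{-\epsilon j},e^{-2\epsilon j},\ldots,e^{-(m-1)\epsilon j})^\top,\qquad x_k=\sum_{j\ge1}\phi_jy_{k-j},\qquad s_k=(y_k,x_k).
$$
Then $x_{k+1}=\operatorname{diag}(\phi_1)x_k+\phi_1y_k$. This is a stable, stationary model (1) with SNR $\sigma$. For $m=1$, the component $x_k$ is absent.

Put $W=\sum_{j\ge1}\phi_j\phi_j^\top$ and $W_k=\sum_{j=1}^{k-1}\gamma_{k-j}\phi_j\phi_j^\top$. A detection divides the variance of the corresponding $y_j$ by $1+\sigma$, so
$$
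I_k=\gamma_k\log(1+\sigma)+\log|W|-\log\Big|W-\frac{\sigma}{1+\sigma}W_k\Big|. \tag{7}
$$
Hence $\mathbb EI_k$ is nondecreasing in $k$, and $I_k^\circ\uparrow m\log(1+\sigma)$.

As $\epsilon\to0$, the matrix $\epsilon W$ tends to $C=[1/(i+i')]_{i,i'=1}^{m-1}$. This is the Gram matrix of the functions $t\mapsto e^{-it}$, $i=1,\ldots,m-1$, on $(0,\infty)$, so $C\succ0$. The entries of $\epsilon W_k$ have variance $O(\epsilon)$, uniformly in $k$. Letting $k\to\infty$ and then $\epsilon\to0$ therefore gives $\epsilon W_k\to pC$ in probability. By bounded convergence,
$$
\lim_{\epsilon\to0}\lim_{k\to\infty}\mathbb EI_k=p\log(1+\sigma)+(m-1)\log\frac{1+\sigma}{1+q\sigma}. \tag{8}
$$

A feedback policy can wait for a long run of detections and earn almost $m\log(1+\sigma)$. Table I lists the ratio of this reward to (8) for the dimension and detection probabilities used in [1].

**Table I.** Limiting gain from feedback in Example 1, with $m=4$.

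| SNR | 0 dB | 20 dB | 40 dB | $\infty$ |
|---|---|---|---|---|
| $p=0.75$ | 1.44 | 2.45 | 3.33 | 5.33 |
| $p=0.9$ | 1.15 | 1.71 | 2.42 | 4.44 |

With prediction covariances, the first terms of (7) and (8) disappear. The limiting periodic reward is then at most $(m-1)\log(1/q)$, while feedback earns almost $(m-1)\log(1+\sigma)$. The ratio is unbounded in $\sigma$.

### B. Example 2: A Target Whose Information Is a Queue

Fix integers $b,r$ with $rp<b<r<m$. Let $\xi_i$, $i\in\mathbb Z$, be independent $\mathcal N(0,1)$ variables, and take the shift register
$$
s_k=(\xi_{bk},\xi_{bk-1},\ldots,\xi_{bk-m+1})^\top .
$$
The sensor has $r$ outputs, with $R=\epsilon\,\mathrm{Id}$ and
$$
H_{\ell t}=\exp\{-(b\ell+rt)^2\},\qquad 1\le \ell\le r,\quad 0\le t<m.
$$
Each transition replaces $b$ coordinates, and each detection supplies $r$ equations. Accordingly, define the queue
$$
Y_k=r\gamma_k+(Y_{k-1}-b)^+=\max_{1\le j\le k}\Big\{r\sum_{i=j}^k\gamma_i-b(k-j)\Big\},\qquad Y_0=0. \tag{9}
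$$

**Lemma 1.** For every $k$ and every detection pattern, $I_k/\log(1/\epsilon)$ tends to a limit $K_k\le Y_k$ as $\epsilon\to0$. If $Y_1,\ldots,Y_k\le m$, then $K_k=Y_k$.

The mean of this queue stays bounded, but its maximum over $N$ epochs grows like $\log N$. A feedback policy can wait for such a peak.

The construction borrows from convolutional erasure codes. The queue is analogous to the information debt of [11], and rapidly varying exponents are used to make minors nonzero in [12].

## VI. Conclusions

For a single Gaussian target with independent misses, the best periodic policy earns at least a fraction $p/m$ of the optimal stochastic observability. No larger fraction can be guaranteed over all horizons. The near equality observed in [1] therefore does not hold in general. For fixed $p$, however, a large gain needs both a large state dimension and a horizon exponential in the gain. The leading constant of the logarithmic law remains undetermined for $p<1/2$.

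## Appendix

### A. Preliminaries

For Lemma 2 and the proof of (5), whiten the measurements so that $R=\mathrm{Id}$. Fix $j\le k$, with $k$ and $\sigma$ as in Theorem 2. Let $X$ have nonsingular covariance, and suppose that $(X,s_{1:j})$ is centered, jointly Gaussian, and independent of the measurement noises and detections. Define
$$
\Psi_j(X)=p\,\mathcal I(X;z_{1:j})-\mathbb E\,\mathcal I(X;z_{S_j}).
$$
This quantity is invariant under invertible linear transformations of $X$.

**Lemma 2.** $\Psi_j(X)\le\dim(X)\,g(\sigma)$.

*Proof.* Choose coordinates in which $\operatorname{Cov}(X)=\mathrm{Id}$ and $\operatorname{Cov}(X\mid z_{1:j})$ is diagonal. Then $\mathcal I(X;z_{1:j})=\sum_i\mathcal I(X_i;z_{1:j})$. Hadamard's inequality gives $\mathcal I(X;z_S)\ge\sum_i\mathcal I(X_i;z_S)$ for every $S$. It therefore suffices to treat a scalar $x$ of unit variance.

Write $\operatorname{Var}(x\mid z_{1:j})=1/(1+\omega)$. The case $\omega=0$ is trivial. Otherwise,
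$$
\frac{1+\omega}{\omega}\,\mathbb E\{x\mid z_{1:j}\}=\sum_{n\le j}c_n^\top z_n=x+\eta,
$$
where $\eta$ is uncorrelated with $x$ and has variance $1/\omega$. The independent measurement noise contributes $\sum_n\|c_n\|^2$ to this variance, so $\sum_n\|c_n\|^2\le1/\omega$.

Following the idea of [8], replace missing measurements by zeros and use weights that do not depend on the pattern:
$$
\sum_n\frac{\gamma_n}p\,c_n^\top z_n=x+\eta+\eta'.
$$
The variables $\gamma_n/p-1$ are centered and independent. Thus $\eta'$ is uncorrelated with $x$ and $\eta$, and
$$
\operatorname{Var}(\eta')=\frac qp\sum_n\operatorname{Var}(c_n^\top z_n)\le\frac{q(1+\sigma)}{p\omega}.
$$
Hence $\operatorname{Var}(\eta+\eta')\le1/(\theta\omega)$, where $\theta=p/(1+q\sigma)$. The best multiple of this statistic estimates $x$ with mean square error at most $1/(1+\theta\omega)$. The conditional mean does at least as well. By Jensen's inequality,
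$$
\mathbb E\,\mathcal I(x;z_{S_j})\ge-\log\mathbb E\operatorname{Var}(x\mid z_{S_j})\ge\log(1+\theta\omega).
$$
So $\Psi_j(x)\le p\log(1+\omega)-\log(1+\theta\omega)$. The derivative of the right side has the sign of $\sigma-\omega$, and its value at $\omega=\sigma$ is $g(\sigma)$. ∎

The next lemma is in the spirit of Garsia's exponential estimate for increasing processes with bounded potential [13]. Here the next jump and the remaining mean share one bound, which leads to the constant in (6).

**Lemma 3.** Let $\chi_1,\ldots,\chi_k$ be independent Bernoulli variables with mean $\rho$, and let $M>0$. For $0\le j\le k$, let $\mathcal F_j$ be a family of nonnegative functions of $\chi_{1:j}$, with $\mathcal F_0=\{0\}$. Suppose each $f\in\mathcal F_j$, $j\ge1$, can be written as
$$
f=\chi_j(d+f_1)+(1-\chi_j)f_0,\qquad \rho d+\mathbb Ef_1\le M, \tag{10}
$$
with a constant $d\ge0$ and $f_0,f_1\in\mathcal F_{j-1}$. Then every $f\in\mathcal F_k$ satisfies $\mathbb Ee^{\lambda f}\le1+B\,\mathbb Ef$ in each of these cases:

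(a) $\lambda=1/(\kappa(\rho)M)$ and $B=1/M$;

(b) $\rho\ge1/2$, $0\le\lambda<1/M$ and $B=\lambda/(1-\lambda M)$.

*Proof.* We first check that
$$
(e^{\lambda d}-1)\big(1+B(M-\rho d)\big)\le Bd\qquad\text{for }0\le d\le M/\rho. \tag{11}
$$
In case (a), convexity gives $e^{\lambda d}-1\le d/(2M)$, and the second factor is at most 2. In case (b), put $x=\lambda d$. Then (11) reads $(e^x-1)(1-\rho x)\le x$, which follows from
$$
(e^x-1)(1-x/2)=x+\sum_{n\ge2}\frac{2-n}{2\,n!}\,x^n\le x.
$$

Now use induction on $j$. The induction hypothesis, (10) and (11) give
$$
\begin{aligned}
\mathbb Ee^{\lambda f}&\le\rho e^{\lambda d}(1+B\,\mathbb Ef_1)+(1-\rho)(1+B\,\mathbb Ef_0)\\
&=1+B(\mathbb Ef-\rho d)+\rho(e^{\lambda d}-1)(1+B\,\mathbb Ef_1)\\
&\le1+B\,\mathbb Ef. \qquad ∎
\end{aligned}
$$

We also use the standard consequence of Jensen's inequality
$$
\mathbb E\max_{k\le N}X_k\le\frac1\lambda\log\sum_{k\le N}\mathbb Ee^{\lambda X_k},\qquad\lambda>0. \tag{12}
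$$

### B. Proof of Theorem 1

Take $\sigma=\max_{n\le k}\lambda_{\max}(R^{-1}H\bar P_nH^\top)$. At an epoch $n$ attaining this maximum,
$$
\mathbb EI_n\ge p\,\mathcal I(s_n;z_n)\ge p\log(1+\sigma)\ge g(\sigma).
$$
Thus $g(\sigma)\le M_k$. Theorem 2 now gives $pI_k^\circ\le\mathbb EI_k+(m-1)M_k\le mM_k$, which is (4).

For each $k\le N$, choose $n\le k$ with $\mathbb EI_n=M_k$. Then
$$
I_k-ck\le\frac mp\,\mathbb EI_n-cn\le\frac mp\,U_0(pc/m).
$$
This completes the first claim.

For the second, use Example 1. Stop when $n$ consecutive detections first occur, or at $N$ if they do not occur. On the first event, stationarity gives a reward of at least $I_n^\circ$. The probability of that event tends to one as $N\to\infty$. Since $n$ is arbitrary, $V_N\to m\log(1+\sigma)$.

Letting $\epsilon\to0$ and using (8) gives
$$
\liminf_{N\to\infty}\Gamma(m,N)\ge\frac{m\log(1+\sigma)}{p\log(1+\sigma)+(m-1)\log(1/q)}.
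$$
Now let $\sigma\to\infty$. ∎

### C. Proof of Theorem 2

The function $g$ is nonnegative and increasing, so we may take $\sigma$ to be the largest SNR up to epoch $k$. Both sides of (5) are then continuous in the model matrices. We may therefore assume that $F$ is invertible.

We prove that
$$
\Psi_j(s_j)\le\Psi_{j-1}(s_j),\qquad \Psi_j(s_{j+1})\le\max\{\Psi_j(s_j),\,(m-1)g(\sigma)\}. \tag{13}
$$
Since $\Psi_0(s_1)=0$, induction then gives $\Psi_k(s_k)\le(m-1)g(\sigma)$, which is (5).

*Measurement update.* Let $\Pi=\operatorname{Cov}(s_j\mid z_{S_{j-1}})$ and $\Pi^\circ=\operatorname{Cov}(s_j\mid z_{1:j-1})$, so that $\Pi^\circ\preceq\Pi$. Since $\gamma_j$ is independent of $\Pi$,
$$
\Psi_j(s_j)-\Psi_{j-1}(s_j)=p\log|\mathrm{Id}+H\Pi^\circ H^\top|-p\,\mathbb E\log|\mathrm{Id}+H\Pi H^\top|\le0 .
$$

*Time update.* Add the process noise gradually. For $t\in[0,1]$, put
$$
X_t=Fs_j+\sqrt t\,w_j,\qquad \psi(t)=\Psi_j(X_t).
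$$
Then $\psi(0)=\Psi_j(s_j)$ and $\psi(1)=\Psi_j(s_{j+1})$. We claim that
$$
\psi'(t)>0\quad\Longrightarrow\quad\psi(t)\le(m-1)g(\sigma). \tag{14}
$$
Given (14), the function $\psi$ cannot increase while it is above $(m-1)g(\sigma)$. This yields the second inequality in (13).

To prove (14), fix $t$. For $S\subseteq\{1,\ldots,j\}$, write
$$
\Sigma=\operatorname{Cov}(X_t),\qquad \Sigma_S=\operatorname{Cov}(X_t\mid z_S),\qquad \Omega_S=\Sigma_S^{-1}-\Sigma^{-1}.
$$
Let $\Omega^\circ$ correspond to the full set, so that $0\preceq\Omega_S\preceq\Omega^\circ$. Each of these covariances is affine in $t$ with derivative $Q$. Hence $\psi$ is smooth and
$$
\psi'(t)=\operatorname{tr}\big[Q\,(\mathbb E\,\Omega_{S_j}-p\,\Omega^\circ)\big].
$$

Suppose this is positive. Since $Q\succeq0$, some vector $u$ satisfies $\mathbb E\,u^\top\Omega_{S_j}u>p\,u^\top\Omega^\circ u$. Normalize it so that $u^\top\Sigma^{-1}u=1$. Put $\omega_S=u^\top\Omega_Su$ and $\omega^\circ=u^\top\Omega^\circ u$. Then $0\le\omega_S\le\omega^\circ$ and $\omega^\circ>0$. Concavity of the logarithm gives
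$$
\mathbb E\log(1+\omega_{S_j})\ge\frac{\mathbb E\,\omega_{S_j}}{\omega^\circ}\log(1+\omega^\circ)\ge p\log(1+\omega^\circ). \tag{15}
$$

Apply an invertible linear map that sends $u$ to the last basis vector. Let $X'$ consist of the first $m-1$ coordinates of the image of $X_t$. A positive definite matrix $P$ with leading $(m-1)\times(m-1)$ block $P'$ satisfies $|P|=|P'|/(P^{-1})_{mm}$. Applying this to the transformed prior and posterior covariances gives
$$
\mathcal I(X_t;z_S)=\mathcal I(X';z_S)+\log\frac{u^\top\Sigma_S^{-1}u}{u^\top\Sigma^{-1}u}=\mathcal I(X';z_S)+\log(1+\omega_S).
$$
By (15), $\psi(t)\le\Psi_j(X')$. Lemma 2 bounds this by $(m-1)g(\sigma)$; if $m=1$, then $X'$ is empty and $\Psi_j(X')=0$. This proves (14).

*Sharpness.* In Example 1, let $k\to\infty$ and then $\epsilon\to0$. By (8),
$$
pI_k^\circ-\mathbb EI_k\to(m-1)\Big[p\log(1+\sigma)-\log\frac{1+\sigma}{1+q\sigma}\Big]=(m-1)g(\sigma). \qquad ∎
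$$

### D. Proof of Theorem 3

*Upper bounds.* Fix $k$ and $M>0$ with $M\ge M_k$. For $0\le j\le k$, let $\mathcal F_j$ consist of the functions
$$
f_{j,T}=\mathcal I(s_k;z_{S_j}\mid z_T),\qquad T\subseteq\{j+1,\ldots,k\}.
$$
Thus $f_{k,\emptyset}=I_k$. The chain rule gives the decomposition in (10), with $\chi_j=\gamma_j$ and
$$
d=\mathcal I(s_k;z_j\mid z_T),\qquad f_1=f_{j-1,T\cup\{j\}},\qquad f_0=f_{j-1,T}.
$$
Given $s_j$, the three vectors $z_{1:j-1}$, $z_j$ and $(s_k,z_T)$ are independent. Data processing therefore gives
$$
\begin{aligned}
d+f_1&\le\mathcal I(s_k,z_T;\,z_{S_{j-1}},z_j)\le\mathcal I(s_j;\,z_{S_{j-1}},z_j),\\
f_1&\le\mathcal I(s_k,z_T,z_j;\,z_{S_{j-1}})\le\mathcal I(s_j;\,z_{S_{j-1}}).
\end{aligned}
$$
Weight these inequalities by $p$ and $q$, add them, and take expectations. The result is $pd+\mathbb Ef_1\le\mathbb EI_j\le M$. So Lemma 3 applies with $\rho=p$.

If $M_k=0$, then $I_1,\ldots,I_k$ vanish and there is nothing to prove. Otherwise, case (b) with $M=M_k$ gives the first part of (6).

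Now take $M=M_N$. Case (a) gives $\mathbb Ee^{\lambda I_k}\le2$ for $k\le N$, and (12) gives the bound $\kappa(p)\log(2N)M_N$. For $p\ge1/2$ and $N\ge2$, use case (b) with $\lambda M_N=1-1/t_N$. Then (12) gives
$$
\mathbb E\max_{k\le N}I_k\le M_N\,\frac{t_N}{t_N-1}\,(\log N+\log t_N)=t_NM_N.
$$
The case $N=1$ is immediate. This proves the first claim.

*Lower bounds.* We use Example 2. Let $\zeta>0$ solve
$$
pe^{\zeta(r-b)}+qe^{-\zeta b}=1 .
$$
Equivalently, $\log(q+pe^{\zeta r})/(\zeta r)=b/r$. The left side of this equation increases strictly from $p$ to 1 as $\zeta r$ runs over $(0,\infty)$. So $\zeta$ exists, and $\zeta r\to0$ as $b/r\downarrow p$.

By (9), $Y_k-r\gamma_k$ is distributed as the maximum of a random walk started at zero, with $k-1$ increments $r\gamma_i-b$. The exponential of $\zeta$ times this walk is a martingale. Doob's inequality gives the classical queueing estimate
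$$
\mathbb P(Y_k-r\gamma_k\ge x)\le e^{-\zeta x},\qquad\text{hence}\qquad \mathbb EY_k\le rp+1/\zeta. \tag{16}
$$

To bound the peak from below, we use the block argument of Erdős and Rényi [14]. Put $p'=pe^{\zeta(r-b)}\in(p,1)$ and $\delta=rp'-b$. The relative entropy of Bernoulli$(p')$ with respect to Bernoulli$(p)$ equals $\zeta\delta$, so $\delta>0$. By Cramér's theorem, a block of $n$ epochs contains at least $p'n$ detections with probability $e^{-\zeta\delta n+o(n)}$. At the end of such a block, $Y_k\ge\delta n$.

Fix $\nu\in(0,1)$ and take $n=\lceil\nu\log N/(\zeta\delta)\rceil$. There are $\lfloor N/n\rfloor$ independent blocks, each successful with probability $N^{-\nu+o(1)}$. Thus
$$
\pi_N:=\mathbb P\Big(\max_{k\le N}Y_k\ge\frac{\nu\log N}{\zeta}\Big)\to1 .
$$
Note that $\pi_N$ does not depend on $m$.

Let $h=\min\{m-r,\ \nu\log N/\zeta\}$. Stop when $Y_k\ge h$ for the first time, or at $N$ if this does not happen. The queue rises by at most $r$ per epoch, so it does not exceed $m$ up to and including this time $\tau$. By Lemma 1, $K_\tau=Y_\tau$, and therefore $\mathbb EK_\tau\ge h\pi_N$.

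There are finitely many detection patterns, so we may let $\epsilon\to0$ inside the expectations. Lemma 1 and (16) give
$$
\Gamma(m,N)\ge\pi_N\,\frac{\min\{\zeta(m-r),\ \nu\log N\}}{1+p\zeta r}. \tag{17}
$$

For the second claim, fix $b,r$ in terms of $p$ and take $\nu=1/2$. Inequality (17) gives the required lower bound when $m\ge2r$ and $N$ is large. In the remaining cases, $\min\{m,\log2N\}$ is bounded in terms of $p$, and $\Gamma\ge1$. The upper bound follows from Theorem 1 and the first claim.

For the third claim, (17) gives $\liminf\Gamma/\log N\ge\nu/(1+p\zeta r)$. Let $\nu\uparrow1$ and $b/r\downarrow p$. The matching upper bound is (6). ∎

*Remark.* For $p<1/2$, take $r=2$ and $b=1$, so that $\zeta=\log(q/p)$. Summing the tail bound in (16) over the positive integers gives $\mathbb EY_k\le2p+p/(1-2p)$. When $N\to\infty$ and $m/\log N\to\infty$, the same argument yields
$$
\liminf\frac{\Gamma(m,N)}{\log N}\ge\Big[\Big(2p+\frac p{1-2p}\Big)\log\frac qp\Big]^{-1}.
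$$
This exceeds $1.39$ at $p=0.1$. As $p\to0$, it is within a factor $3+o(1)$ of the upper bound $\kappa(p)$.

### E. Proof of Theorem 4

First consider one target. Put $\Delta_k=I_k^\circ-I_k$ and $D=\max_{k\le N}\mathbb E\Delta_k$. We show that
$$
\mathbb E\max_{k\le N}\Delta_k\le2\kappa(q)D\log(2N). \tag{18}
$$
This is trivial if $D=0$. Otherwise fix $k\le N$, write $S_j^c=\{1,\ldots,j\}\setminus S_j$, and let $\mathcal F_j$ consist of
$$
f_{j,T}=\mathcal I(s_k;z_{S_j^c}\mid z_{S_j},z_T),\qquad T\subseteq\{j+1,\ldots,k\}.
$$
Then $f_{k,\emptyset}=\Delta_k$. Conditional data processing gives
$$
f_{j,T}\le\mathcal I(s_j;z_{S_j^c}\mid z_{S_j})=\Delta_j.
$$
This is an iterated form of the determinant ratio inequality in [1, Theorem 2].

The chain rule gives the decomposition in (10), with $\chi_j=1-\gamma_j$ and
$$
d=\mathcal I(s_k;z_j\mid z_{1:j-1},z_T),\qquad f_1=f_{j-1,T},\qquad f_0=f_{j-1,T\cup\{j\}}.
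$$
Here $qd\le\mathbb Ef_{j,T}\le D$ and $\mathbb Ef_1\le D$. Lemma 3(a) with $\rho=q$ and $M=2D$, followed by (12), proves (18).

Each of the three choices of $\mathbf F$ is nondecreasing and 1-Lipschitz for the $\ell_1$ norm. Hence
$$
\bar C_k^\circ-\sum_{l\ne a}\beta^l\Delta_k^l\le\bar C_k\le\bar C_k^\circ+\beta^a\Delta_k^a .
$$
Writing $J^\circ=(n^\circ-1)c+\bar C^\circ_{n^\circ}$, we obtain
$$
J(n^\circ)\le J^\circ+\beta^aD^a,\qquad J(\tau)\ge J^\circ-\sum_{l\ne a}\beta^l\,\mathbb E\max_{k\le N}\Delta_k^l .
$$
Apply (18) to each target $l\ne a$. ∎

### F. Proof of Lemma 1

The state $s_j$ consists of the variables $\xi_i$ with $i$ in the window $\mathcal W_j=\{bj-m+1,\ldots,bj\}$. Stack the measurements received up to epoch $k$ as $A\xi+\text{noise}$. Label output $\ell$ at epoch $j$ by $u=rj+\ell$. Then
$$
A_{ui}=\exp\{-(bu-ri)^2\}\quad\text{if }i\in\mathcal W_j,\qquad A_{ui}=0\quad\text{otherwise}.
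$$
Let $A_0$ be $A$ with the columns in $\mathcal W_k$ deleted. Write $\operatorname{def}(\cdot)$ for the number of rows minus the rank. Since
$$
I_k=\log|\epsilon\,\mathrm{Id}+AA^\top|-\log|\epsilon\,\mathrm{Id}+A_0A_0^\top|,
$$
the limit exists and equals $K_k=\operatorname{def}(A_0)-\operatorname{def}(A)$.

*Ranks equal matching numbers.* Suppose a square submatrix of $A$ has a perfect matching among its nonzero entries. Both endpoints of the windows are nondecreasing in the row label. So any crossing pair in the matching can be uncrossed, and the order-preserving matching also uses nonzero entries.

By the strict rearrangement inequality, this matching uniquely maximizes $\sum ui$. It therefore uniquely minimizes $\sum(bu-ri)^2$. The determinant is thus a nonzero polynomial in $e^{-1}$ with integer coefficients, and it does not vanish because $e$ is transcendental.

For $A'\in\{A,A_0\}$, the deficiency form of Hall's theorem now gives
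$$
\operatorname{def}(A')=\max_T\big(|T|-|\mathcal N_{A'}(T)|\big). \tag{19}
$$
Here $T$ ranges over sets of rows, and $\mathcal N_{A'}(T)$ is the set of columns with a nonzero entry in some row of $T$.

*Upper bound.* Let $T$ attain (19) for $A_0$. Form the union of $\mathcal W_k$ and the windows of the rows in $T$. Its last maximal run of consecutive integers is $\{bj-m+1,\ldots,bk\}$ for some $1\le j\le k$.

Let $T_2$ contain the rows of $T$ whose windows lie in this run, and let $T_1=T\setminus T_2$. The rows of $T_2$ come from epochs $j,\ldots,k$ and meet exactly $b(k-j)$ columns of $A_0$. The windows of $T_1$ lie to the left of the run. Therefore
$$
\operatorname{def}(A_0)=\big(|T_1|-|\mathcal N_A(T_1)|\big)+|T_2|-b(k-j)\le\operatorname{def}(A)+Y_k .
$$

*Equality.* Suppose $Y_1,\ldots,Y_k\le m$. For any row set $T$, split $\mathcal N_A(T)$ into maximal runs $\{bj-m+1,\ldots,bj'\}$. The number of rows belonging to such a run is at most
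$$
r\sum_{i=j}^{j'}\gamma_i\le Y_{j'}+b(j'-j)\le m+b(j'-j),
$$
and the last expression is the length of the run. Hence $\operatorname{def}(A)=0$.

Finally, choose $j$ attaining the maximum in (9). The rows from epochs $j,\ldots,k$ meet at most $b(k-j)$ columns of $A_0$. Thus $\operatorname{def}(A_0)\ge Y_k$, and $K_k=Y_k$. ∎
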